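# The Cost of Search in Multi-Agent Contracts with Supermodular Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of searching for a good contract when a principal hires $n\ge 2$ agents with combinatorial actions and a supermodular reward. Ezra, Feldman, Molina and Schlesinger showed that an optimal contract can be found in time polynomial in the input size and the number of critical contracts. Their count includes contracts that pay out up to $n$ times the reward. We determine how much of this range can be discarded.

Let $K_B$ count the critical contracts whose shares sum to at most $B>1$. Every algorithm that is correct on all supermodular instances needs $(B/(B-1))^{n-1}/\mathrm{poly}(n)$ queries on an instance with $K_B=1$, even with an oracle for equilibrium selection. Conversely, we give a randomized algorithm whose expected running time is $K_B+(B/(B-1))^n$ times a polynomial in the input size. The linear dependence on $K_B$ is necessary. In particular, time polynomial in $K_B$ and the input size is achievable exactly when $B=\Omega(n/\log n)$.

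The same construction settles the query complexity of additive approximation. With value and equilibrium queries, additive error $\varepsilon\in(0,1)$ costs $\varepsilon^{-n}$ queries, up to a factor polynomial in $n$ alone. Sampling contracts uniformly at random attains this bound.

## 1 Introduction

In the combinatorial contract model of Dütting, Ezra, Feldman and Kesselheim [4], a principal (she) delegates a project to an agent (he) who privately chooses a set $S$ of costly actions. The project succeeds with probability $f(S)$, and the agent is promised a share of the reward. In the multi-agent version [5], the actions are divided among $n$ agents and a contract is a vector $\alpha\in[0,1]^n$ of shares. The *Optimal Contract Problem* asks for a contract and a pure Nash equilibrium $S$ that maximize $(1-\sum_i\alpha_i)f(S)$.

Supermodular rewards describe actions that complement one another. With one agent, the problem is solvable in polynomial time [3, 6]. With many agents, Deo-Campo Vuong, Dughmi, Patel and Prasad [3] ruled out a finite multiplicative approximation and an additive FPTAS unless P = NP, already with one action per agent. For graph-based rewards in that setting, an additive PTAS is known [3, 10].

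Ezra, Feldman, Molina and Schlesinger [8] explain this hardness through *critical contracts*, the minimal contracts that incentivize some action profile. They separate three possible obstacles: the number of critical contracts, the search over them, and the selection of an equilibrium. For supermodular rewards they remove the last two. Equilibrium selection takes polynomial time, and a deterministic algorithm finds an optimal contract in time polynomial in the input size and the number of critical contracts. They also give an additive $\varepsilon$-approximation that evaluates $O((n/\varepsilon)^n)$ contracts.

As they point out, their count covers the entire cube $[0,1]^n$. A principal would never offer shares that sum to more than one, so the count can be dominated by contracts of no use to her. This leads to our central question.

> *Is search still easy when only the contracts of bounded total payment are counted, and what does it cost?*

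### 1.1 Our Framework

For $B\ge 1$, let $K_B$ be the number of critical contracts whose shares sum to at most $B$. Thus $K_1$ counts the feasible critical contracts, and $K_n$ is the parameter used in [8]. As in that work, the algorithm is not told this number in advance.

To measure search alone, our lower bounds allow *equilibrium queries* in addition to value queries. An equilibrium query returns the greatest equilibrium of any contract in the cube, together with its reward. All our lower bounds are unconditional and apply to randomized algorithms. Success always means success with probability at least $2/3$.

### 1.2 Our Results

**Few Critical Contracts (A Lower Bound for Search).** Search can take exponentially many queries when the zero contract is the only critical contract of total payment at most $B$.

**Theorem 1** (Lower bound; Theorem 3.1). *For every $n\ge2$ and $B>1$, an algorithm that solves the Optimal Contract Problem on all supermodular instances makes $\Omega\big((B/(B-1))^{n-1}/n^{8}\big)-1$ queries in expectation on an instance with $K_B=1$. The instance has size polynomial in $n$ and $B/(B-1)$.*

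For example, counting the contracts that pay out up to twice the reward leaves a search problem of complexity $2^n/\mathrm{poly}(n)$. If the algorithm is promised that $K_B\le2$, we still obtain a bound exponential in $n/B$, with one action per agent (Proposition 3.6).

**Few Critical Contracts (A Matching Algorithm).** The exponential term in Theorem 1 is the only price of the smaller count, and it is paid additively.

**Theorem 2** (Upper bound; Theorem 4.1). *For supermodular rewards and any given $B>1$, a randomized algorithm with value queries finds an optimal contract in expected time $K_B+(B/(B-1))^n$ times a polynomial in the input size.*

The exponential terms in the two theorems differ by a factor $B/(B-1)$, so they match up to polynomial factors whenever $B\ge1+1/\mathrm{poly}(n)$. It follows that time polynomial in $K_B$ and the input size is possible if and only if $B=\Omega(n/\log n)$ (Corollary 4.4). The range of payments counted in [8] can therefore be reduced by a logarithmic factor, and no further.

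At $B=n$, Theorem 2 replaces the unspecified polynomial in $K_n$ from [8] by a linear dependence, which is optimal by Proposition 3.6. The same improvement applies to the hidden hypergraph problem of [8] (Corollary 4.3). Unlike theirs, our algorithm is randomized.

**Additive Approximation (Optimality of Random Sampling).** We also determine how far the additive scheme of [8] can be improved, for small and large teams alike.

**Theorem 3** (Additive approximation; Theorem 5.1). *For supermodular rewards, $n\ge2$ and $\varepsilon\in(0,1)$, the best of $O(\varepsilon^{-n})$ uniformly random feasible contracts is an additive $\varepsilon$-approximation with probability at least $2/3$. Every algorithm with this guarantee needs $\Omega(\varepsilon^{-n}/n^{10})-1$ value or equilibrium queries on some instance with $\mathrm{poly}(n/\varepsilon)$ actions.*

For fixed $n$ the query complexity is thus $\Theta(\varepsilon^{-n})$. For fixed $\varepsilon$ it is exponential in $n$, with base exactly $1/\varepsilon$.

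| Task | Upper bound in [8] | Our upper bound | Our lower bound |
|---|---|---|---|
| Exact, in terms of $K_n$ | $\mathrm{poly}(K_n)$ | $K_n$ | $K_n$ |
| Exact, in terms of $K_B$ | none for $B<n$ | $K_B+\left(\frac{B}{B-1}\right)^{n}$ | $\left(\frac{B}{B-1}\right)^{n-1}$ with $K_B=1$ |
| Additive error $\varepsilon$ | $(n/\varepsilon)^n$ | $\varepsilon^{-n}$ | $\varepsilon^{-n}$ |

*Table 1: Query bounds for supermodular rewards. The first two rows omit factors polynomial in the input size, and the last omits factors polynomial in $n$.*

### 1.3 Our Techniques

**Hiding a Discount.** We start from a quadratic reward in which every nonzero equilibrium requires total payment at least one. We add a bump around a hidden profile, lowering its price below $1-\rho$. Perturbations of a reference instance also underlie the lower bounds for one agent in [7] and for gross substitutes in [8].

The difficulty here is that supermodularity prevents the bump from being small. Every contract above the discounted one must sustain the hidden profile. We taper the bump at the fastest rate that the curvature of the quadratic permits. A query then meets it with probability only $\mathrm{poly}(n)\rho^{n-1}$, which is about the probability that a random contract of total payment one dominates the discounted contract. The counting argument is in the spirit of the set-pair inequalities of Bollobás [1] and Tuza [12]. The distribution of the hidden profile is modeled on the optimal input to the exponential-noise channel [13].

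**Search by Critical Branching.** We add a coordinate for the share that the principal must retain to reach a target utility. The task becomes finding a hidden point with a small coordinate sum. From each query that dominates a hidden point, we lower one coordinate at a time by a random amount. The amounts are tuned so that a target point is dominated by one child in expectation, and every heavier point by fewer. Each heavier point is then charged for only polynomially many queries. Christiani and Pagh [2] used critical branching in a similar way for set similarity search.

**From a Discount to an Additive Gap.** The hidden profile earns only a small fraction of the maximum reward. We therefore place it at the end of a long *ramp* of valuable actions, which can be sustained cheaply only when later actions depend on it. This extends the gating action of [8]. Repeating the construction along an equal-revenue curve also hides the total payment, which supplies the last factor of $1/\varepsilon$.

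## 2 Model and Preliminaries

There are $n\ge2$ agents with disjoint action sets $T_1,\dots,T_n$, whose union $T$ has $m$ elements. Actions have known, nonnegative, additive costs $c$. The reward $f:2^T\to[0,1]$ is monotone and supermodular, with $f(\emptyset)=0$. For a vector $x$, we write $|x|$ for the sum of its coordinates. We write $t^+=\max\{t,0\}$, and $e_i$ for the $i$th unit vector.

**Utilities and Equilibria.** Under a contract $\alpha\in[0,1]^n$ and a profile $S\subseteq T$, agent $i$ has utility $\alpha_if(S)-c(S\cap T_i)$. The principal has utility $(1-|\alpha|)f(S)$. Let OPT be her maximum utility over all contracts and their pure Nash equilibria. An *additive $\varepsilon$-approximation* is a contract and equilibrium of utility at least $\mathrm{OPT}-\varepsilon$.

We describe some instances with rewards larger than one. Dividing rewards and costs by a common constant normalizes them without changing the equilibria.

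**Critical Contracts.** The contracts under which a profile is an equilibrium form a closed box. If the box is nonempty, its least element is the *critical contract* of the profile. We use the following results, which rest on the theory of supermodular games [11].

**Fact 2.1** ([8, Sections 3.1 and 3.3 and their proofs]). *Every $\alpha\in[0,1]^n$ has a greatest equilibrium $S^+(\alpha)$. It is obtained in polynomial time by iterating greatest best responses from $T$. Moreover:*

1. *If $|\alpha|\le1$, then $S^+(\alpha)$ is a best equilibrium for the principal.*
2. *If $\beta\le\alpha$, then $S^+(\beta)\subseteq S^+(\alpha)$.*
3. *If $\beta$ is the critical contract of $S^+(\alpha)$, then $S^+(\gamma)=S^+(\alpha)$ whenever $\beta\le\gamma\le\alpha$.*
4. *If costs and rewards are $L$-bit rationals, every share in a critical contract has denominator at most $D=2^{(m+2)L}$.*

We write $V(\alpha)=f(S^+(\alpha))$ and $u(\alpha)=(1-|\alpha|)V(\alpha)$. By Fact 2.1, $\mathrm{OPT}=u(\beta)$ for some critical contract $\beta$.

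**Oracle Access.** A value query at $S$ returns $f(S)$. An equilibrium query at $\alpha\in[0,1]^n$ returns $S^+(\alpha)$ and $V(\alpha)$. All our lower bounds conclude with the following standard argument.

**Lemma 2.2.** *Consider a reference instance and a finite family of hidden instances, all with the same actions and costs. Suppose that every hidden optimum exceeds the reference optimum by more than $\varepsilon\ge0$. Suppose also that each query is answered differently from the reference by at most a $\mu$ fraction of the family.*

*Then an algorithm that finds an additive $\varepsilon$-approximation on every hidden instance makes at least $2/(3\mu)-1$ queries in expectation on the reference instance. The same bound holds for its worst-case number of queries on the family.*

*Proof.* Fix the random bits, and suppose the algorithm makes $\nu$ queries on the reference instance. Append an equilibrium query at its output. A hidden instance that gives the same $\nu+1$ answers produces the same output. That output has utility at most the reference optimum, so the algorithm fails. It therefore succeeds on at most a $(\nu+1)\mu$ fraction of the family. Averaging gives $2/3\le(\mathbb E[\nu]+1)\mu$. For the last claim, truncate the algorithm at its worst-case number of queries on the family. ∎

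## 3 Lower Bounds with Few Critical Contracts

In this section we prove our main lower bound.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds for all $n\ge2$ and $B>1$. Any algorithm that finds an optimal contract on every $n$-agent supermodular instance makes at least*

$$\frac{1}{Cn^{8}}\left(\frac{B}{B-1}\right)^{n-1}-1$$

*queries in expectation on an instance with $K_B=1$. This instance has $m=O(n^3B/(B-1))$ actions, and its costs and rewards have $O(\log m)$ bits.*

Section 3.1 introduces instances in which each agent chooses an effort level. Section 3.2 constructs the hidden discount and proves the theorem. Section 3.3 treats algorithms that are given a bound on the number of critical contracts.

### 3.1 Ladder Instances

Call $F:\{0,\dots,\ell\}^n\to\mathbb R_{\ge0}$ *admissible* if it is nondecreasing and supermodular, with $F(0)=0$. In a *ladder instance*, each agent has $\ell$ ordered actions of positive cost. Let $x_i(S)$ be the length of the longest prefix of agent $i$'s actions contained in $S$. The reward is $f(S)=F(x(S))$ for an admissible $F$.

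This reward is monotone. It is also supermodular, because

$$x(S\cap S')=x(S)\wedge x(S')\qquad\text{and}\qquad x(S\cup S')\ge x(S)\vee x(S').$$

Every best response is a prefix, so we identify profiles with level vectors. A vector is *stable* under $\alpha$ if no agent strictly gains by lowering his level.

**Lemma 3.2.** *In a ladder instance, the greatest equilibrium is the greatest stable vector.*

*Proof.* Every equilibrium is stable. Now let $x$ be stable and $x'\ge x$. Agent $i$ weakly prefers $x_i$ to each lower level against $x_{-i}$, and by supermodularity also against $x'_{-i}$. His greatest best response to $x'_{-i}$ is therefore at least $x_i$. Hence the iteration in Fact 2.1 stays above $x$. ∎

The next lemma limits what one query can reveal. A *chain* is a set of pairwise comparable vectors.

**Lemma 3.3.** *Fix a ladder instance with reward $F$, and fix a query. There is a union $Z$ of at most $n+1$ chains such that every admissible $F'\ge F$ that agrees with $F$ on $Z$ gives the same answer, under the same costs.*

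*Proof.* A value query depends on one vector. For an equilibrium query, start at the top vector. While some agent has a strictly profitable downward deviation under $F$, lower his level by one. This traces a chain ending at a stable vector $\bar x$. Let $Z$ consist of this chain and the $n$ chains $\{\bar x-te_i:0\le t\le\bar x_i\}$.

Let $F'$ be as stated, and let $x^*$ be stable under $F'$. We claim that the descent stays above $x^*$. Suppose it lowers agent $i$ at a vector $x\ge x^*$. His deviation is also strictly profitable under $F'$, since $F'(x)=F(x)$ and $F'\ge F$. If $x_i=x_i^*$, supermodularity would make the same deviation strictly profitable at $x^*$. Thus $x_i>x_i^*$, proving the claim.

The vector $\bar x$ is stable under $F'$, because the two rewards agree at $\bar x$ and at all its downward deviations. It is therefore the greatest stable vector under $F'$. This includes the case $F'=F$, so Lemma 3.2 completes the proof. ∎

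### 3.2 Hiding a Discount

Let $\Delta(t)=t(t+1)/2$. A *quadratic ladder* has cost $t$ for each agent's $t$th action, and reward $G_0(y)=\Delta(|y|)$.

**Observation 3.4.** *Multiply the reward of a quadratic ladder by $a>0$. If $y\ne0$ is stable under $\alpha$, then $|\alpha|\ge1/a$.*

*Proof.* If $y_i>0$, dropping one level saves $y_i$ and lowers the reward by $a|y|$. Thus $\alpha_i\ge y_i/(a|y|)$ for every $i$. Sum over $i$. ∎

Our main construction lowers this price at one hidden vector.

**Proposition 3.5** (Hidden discount). *Let $C_0=8e^{21}$, and let $\rho\in(0,1)$ satisfy $\rho^{-n}\ge C_0n^2$. There are integers $0<k<R=O(n^2/\rho)$ with $R-k\le2\rho R$, and a number $R'$ with $0<(k+1)/R'<1-\rho$. There is also a nonempty set $\mathcal H\subseteq\{0,\dots,R\}^n$ of vectors of sum $k$, with an admissible reward $G_h$ for each $h\in\mathcal H$, such that:*

- *(a) $G_h\ge G_0$, with equality whenever $|y|\ge R$.*
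- *(b) $G_h(y)-G_h(y')\le\frac Rk\big(G_0(y)-G_0(y')\big)$ whenever $y'\le y$.*
- *(c) With the costs of the quadratic ladder and reward $G_h$, the vector $h$ is stable under the contract $\lambda=h/R'$. Every agent has share at least $10/(n(n+10))$ and utility at least $1$.*
- *(d) For every chain, the fraction of $h\in\mathcal H$ for which $G_h$ differs from $G_0$ somewhere on the chain is $O(n^7\rho^{n-1})$.*

The lower bound on the shares in (c), and part (b), are needed only in Section 5.

**Parameters.** Set

$$z=\lceil1/\rho\rceil,\quad b=10z,\quad N=n^2z,\quad R=N+nb,\quad r=\lceil\rho R\rceil+n,\quad k=R-r,\quad g=N-r.$$

Choose a multiple $\zeta$ of $1/(2n)$ with $4n^2\le\zeta^n\le8n^2$. Define $\kappa$ and $R'$ by

$$1+\frac1\kappa=\frac{\zeta R}{N}=\zeta\Big(1+\frac{10}n\Big),\qquad R'=R-\frac\kappa2.$$

We have $n(n+10)\le\rho R<2n(n+10)$ and $1<\zeta<6$. Hence

$$n^2\le r\le\Big(1+\frac1n\Big)\rho R=O(n^2),\qquad \frac1{35}\le\kappa\le\frac n{10},\qquad \Big(1+\frac1\kappa\Big)^n\le8e^{10}n^2. \tag{1}$$

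In particular, $r/N\le e^{11/n}\rho$. The assumption on $\rho$ then gives $(N/r)^n\ge8e^{10}n^2$, so $N/r\ge1+1/\kappa$. Therefore

$$r\le\kappa g\le\kappa k. \tag{2}$$

Also $(1-\rho)R'-k\ge n-\kappa/2>1$. This verifies the stated bounds on $k$, $R$ and $R'$.

**The Hidden Vectors.** Let $p=g/N$ and $s=\lfloor np\rfloor+1$. The set $\mathcal H$ consists of all vectors $h=b\mathbf 1+v$, where $v\in\mathbb Z_{\ge0}^n$ has sum $g$, has exactly $s$ positive coordinates, and has no coordinate above $\lceil(1-1/\zeta)N\rceil$. Each such $h$ has sum $k$.

Since $R/(\kappa+1)=R-N/\zeta=nb+(1-1/\zeta)N$, we have $R/(\kappa+1)-h_i\ge(n-1)b-1\ge9$. Consequently,

$$10\le h_i\le\frac{R'}{\kappa+1}-8. \tag{3}$$

**The Bump.** Define an asymmetric distance from $h$ by

$$d_h(y)=\sum_i\big((y_i-h_i)^++\kappa\,(h_i-y_i)^+\big).$$

Let $w(y)=r-d_h(y)$ and $\psi(t)=(t^+)^2/(2\kappa)$. The hidden reward is

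$$G_h(y)=G_0(y)+\psi(w(y)).$$

*Proof of Proposition 3.5.* We have $d_h(y)\ge|y|-k$ and $d_h(y)\ge\kappa(k-|y|)$. Therefore

$$G_h(y)\ne G_0(y)\quad\Longrightarrow\quad k-r/\kappa<|y|<R. \tag{4}$$

This proves (a). Together with (2), it also gives $G_h(0)=0$.

*Supermodularity.* It suffices to check mixed second differences in two distinct coordinates. For $G_0$ these equal $1$. Raising a coordinate by one changes $w$ by $+\kappa$ or $-1$, independently of the other coordinates. If the two changes are $\delta$ and $\delta'$, the mixed difference of the bump at $y$ is

$$\int_0^{\delta}\!\int_0^{\delta'}\psi''(w(y)+t+t')\,dt'\,dt.$$

Almost everywhere, $0\le\psi''\le1/\kappa$. The integral is thus nonnegative when $\delta$ and $\delta'$ have the same sign, and at least $-1$ otherwise.

*Monotonicity and (b).* We first note that

$$w(y)^+\le\frac rk|y|\le\kappa|y|.$$

The second inequality is (2). The first is clear if $|y|\ge k$. Otherwise it follows from $w(y)\le r-\kappa(k-|y|)$ and $\kappa\ge r/k$.

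Consider the step from $y-e_i$ to $y$, which increases $G_0$ by $|y|$. If $w$ rises by $\kappa$, the bump increases by at most $w(y)^+\le(r/k)|y|$. If $w$ falls by $1$, the bump decreases by at most $w(y-e_i)^+/\kappa\le|y|$. The increment of $G_h$ therefore lies in $[0,(R/k)|y|]$. Summing increments proves both claims.

*Part (c).* Each share is at least $b/R=10/(n(n+10))$. Suppose agent $i$ drops $t\le h_i$ levels from $h$. He saves $h_it-\binom t2$ in cost. Since $\psi(r-\kappa t)\le(r-\kappa t)^2/(2\kappa)$, the reward falls by at least

$$kt-\binom t2+rt-\frac{\kappa t^2}2=R't-(\kappa+1)\binom t2.$$

At share $h_i/R'$, and using (3), his utility falls by at least

$$\binom t2\Big(1-\frac{(\kappa+1)h_i}{R'}\Big)\ge\binom t2\frac8{h_i+8}\ge0.$$

Hence $h$ is stable. At $t=h_i\ge10$ this loss is at least $1$, and the utility after the deviation is nonnegative. His utility at $h$ is therefore at least $1$.

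*Part (d).* Lemma A.1 in the appendix shows that $\mathcal H$ is nonempty, and that any one vector lies in the bump for an $O(n^5\rho^{n-1})$ fraction of $\mathcal H$. A chain has at most one vector of each sum. By (1) and (4), only $O(n^2)$ sums matter. ∎

We can now prove the lower bound.

*Proof of Theorem 3.1.* Let $\rho=1-1/B$. If $\rho^{-n}<C_0n^2$, the claimed bound is negative for $C\ge C_0$. Otherwise apply Proposition 3.5, and set $a=(k+1)/R'<1/B$. The reference instance has reward $aG_0$, and the hidden instances have rewards $aG_h$. They have $nR$ actions and, by (a), a common maximum reward. All numbers have $O(\log R)$ bits.

By Observation 3.4, every nonzero equilibrium of the reference instance requires total payment above $B$. Thus $K_B=1$ and $\mathrm{OPT}=0$. In the instance indexed by $h$, the contract $\lambda/a$ has total payment $k/(k+1)<1$, and $h$ is stable under it. Lemma 3.2 gives $\mathrm{OPT}>0$.

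By Lemma 3.3 and part (d), each query distinguishes an $O(n^8\rho^{n-1})$ fraction of the hidden instances from the reference. Apply Lemma 2.2 with $\varepsilon=0$. ∎

### 3.3 A Promised Bound on the Number of Critical Contracts

In Theorem 3.1, the algorithm must also be correct on the hidden instances, which may have many critical contracts. A simpler example gives bounds that survive a promise. Its reward is the nullity function of a matroid with a hidden circuit, in the tradition of oracle lower bounds for matroids [9].

**Proposition 3.6.** *Suppose that each agent has one action and the reward is supermodular. In the worst case, finding an optimal contract requires:*

1. *at least $2(K-2)/(3n)-1$ queries under the promise $K_n\le K$, where $K=\binom nk+2$ for any integer $k$ with $2n/3\le k<n$;*
2. *at least $\frac23\cdot2^{\lfloor n/(8B)\rfloor}-1$ queries under the promise $K_B\le2$, for any $1\le B\le n/8$.*

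*Proof.* Fix integers $1\le k\le t<n$, and give each action cost $1/(k+1)$. The reference reward is $f_0(S)=(|S|-t)^+$. For each $k$-element set $H$, let

$$f_H(S)=\max\{f_0(S),\ \mathbf 1[H\subseteq S]\}.$$

All marginals are $0$ or $1$. For $i\in H$, the marginal at $S\not\ni i$ is $1$ exactly when $|S|\ge t$ or $H\setminus\{i\}\subseteq S$. For $i\notin H$, it is $1$ exactly when $|S|>t$, or when $|S|=t$ and $H\not\subseteq S$. Both conditions are preserved under enlarging $S$, so $f_H$ is supermodular.

Each active agent in an equilibrium has marginal $1$ and share at least $1/(k+1)$. Every nonempty equilibrium of $f_H$ is therefore $H$ or has more than $t$ members. The reference optimum is zero, whereas $H$ gives positive utility under $f_H$.

For an equilibrium query, let $Y$ be the set of agents with share at least $1/(k+1)$. No other agent ever acts. If $|Y|\ge t+2$, both instances return $Y$ with the same reward. If $H\not\subseteq Y$, the rewards agree on all subsets of $Y$. Value queries behave likewise. Lemma 2.2 thus applies with $\mu=\binom{t+1}k/\binom nk$.

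For the first claim take $t=k$. Then $\mu\le n/\binom nk$ and $K_n\le2+\sum_{j>k}\binom nj\le2+\binom nk$.

For the second take $k=\lfloor n/(8B)\rfloor$ and $t=\lceil2Bk\rceil$. More than $t$ agents require total payment above $B$, so $K_B\le2$. Moreover $t+1\le n/2$, so $\mu\le2^{-k}$. ∎

## 4 A Matching Algorithm

We now show that the two obstacles of Section 3 account for the cost of search.

**Theorem 4.1.** *Consider a supermodular instance given by a value oracle. Suppose that $B>1$, the costs and the rewards are $L$-bit rationals. Given $B$ and $L$, a randomized algorithm finds an optimal contract and equilibrium with probability at least $2/3$, in expected time*

$$\left(K_B+\Big(\frac B{B-1}\Big)^n\right)\cdot\mathrm{poly}(n,m,L).$$

The algorithm is not given $K_B$. We first solve an abstract search problem and then reduce contract design to it.

### 4.1 Search over a Hidden Point Set

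Let $X\subseteq\mathbb Z_{\ge0}^d$ be a hidden finite set. A *dominance oracle* maps each $q\in\mathbb Z_{\ge0}^d$ to some $x\in X$ with $x\le q$, or reports that none exists.

**Lemma 4.2.** *Let $0\le\tau<\sigma$ be integers, and let $\Lambda=\lceil1+d(1+\ln\sigma)\rceil$. There is an algorithm that finds a point $x\in X$ with $|x|\le\tau$ with probability at least $1/2$, whenever one exists. It queries only vectors of sum at most $\sigma$, and its expected number of queries is*

$$O\big(\Lambda\,(1-\tau/\sigma)^{-(d-1)}+d\Lambda^2|X|\big).$$

*Proof.* Let

$$p=\binom{\sigma-\tau+d-1}{d-1}\Big/\binom{\sigma+d-1}{d-1}\ \ge\ (1-\tau/\sigma)^{d-1}.$$

Draw $\lceil\Lambda/p\rceil$ independent *roots*, uniformly from the nonnegative integer vectors of sum $\sigma$. Run the following procedure from each root.

> **Explore**$(q)$.
> 1. Query $q$. If no hidden point lies below $q$, return.
> 2. If the reported point has sum at most $\tau$, output it and halt the entire search.
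> 3. Otherwise, for each $i\in[d]$, independently draw $t_i$ uniformly from $\{1,\dots,|q|-\tau\}$. If $t_i\le q_i$, call Explore$(q-t_ie_i)$.

For $v\in\mathbb Z_{\ge0}^d$, let $\Phi(v)=1+\sum_i\sum_{j=1}^{v_i}1/j$. Then $\Phi(v)\le\Lambda$ whenever $|v|\le\sigma$. Exchanging the order of summation gives

$$\sum_i\sum_{t=1}^{v_i}\Phi(v-te_i)=|v|\,(\Phi(v)-1). \tag{5}$$

*Cost.* Fix $x\le q$ with $|x|>\tau$, and put $v=q-x$. We claim that Explore$(q)$ queries at most $\Phi(v)$ vectors above $x$ in expectation. A child that is not above $x$ has no descendant above $x$. By induction on $|v|$ and (5), the expectation is at most

$$1+\frac{|v|\,(\Phi(v)-1)}{|q|-\tau}\le\Phi(v).$$

A root lies above $x$ with probability at most $p$. Hence the whole search queries at most $\lceil\Lambda/p\rceil p\Lambda\le2\Lambda^2$ vectors above $x$ in expectation. Every call that reaches Step 3 lies above some $x\in X$ with $|x|>\tau$, and it has at most $d$ children. This gives the query bound.

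*Success.* Suppose $X$ has a point of sum at most $\tau$. Raise its coordinates to obtain a vector $x^*$ of sum exactly $\tau$. We claim that, for $q\ge x^*$ and $v=q-x^*$, Explore$(q)$ succeeds with probability at least $1/\Phi(v)$.

This is clear if it halts in Step 2, as it must when $v=0$. Otherwise, let $P$ be the sum of the success probabilities of its $d$ independent branches. By induction, convexity and (5),

$$P\ge\frac1{|v|}\sum_i\sum_{t=1}^{v_i}\frac1{\Phi(v-te_i)}\ge\frac1{\Phi(v)-1}.$$

All branches fail with probability at most $e^{-P}\le1/(1+P)\le1-1/\Phi(v)$, proving the claim. Each root therefore succeeds with probability at least $p/\Lambda$, and the search succeeds with probability at least $1-1/e$. ∎

The lemma applies directly to the hidden hypergraph problem of [8]. There, a containment query asks whether a vertex set contains a hyperedge.

**Corollary 4.3.** *In a hidden hypergraph with $K\ge1$ hyperedges and known nonnegative rational vertex weights, a minimum-weight hyperedge can be found with probability at least $2/3$. The expected time and number of containment queries are $K$ times a polynomial in the explicit input size.*

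*Proof.* Scale the $d$ weights $w_a$ to integers, and represent a hyperedge $E$ by the vector $(w_a\mathbf 1[a\in E])_a$. This vector lies below $q$ exactly when $E\subseteq\{a:q_a\ge w_a\}$. One containment query tests this, and $d$ more extract a hyperedge by deleting vertices. Take $\sigma=d\tau+1$, so that $(1-\tau/\sigma)^{-(d-1)}\le e$. Now binary search on $\tau$, repeating each test to reduce its error. ∎

### 4.2 From Contracts to Hidden Points

*Proof of Theorem 4.1.* Let $d=n+1$. Choose an integer $M$ of polynomial bit length with

$$M>(d+1)(D^n2^L)^2\qquad\text{and}\qquad M\ge\frac{2n(d+1)}{B-1}.$$

Set $\sigma=\lfloor BM\rfloor$ and $\tau=M+d$. Then $1-\tau/\sigma\ge(1-1/B)(1-1/(2n))$, and so

$$(1-\tau/\sigma)^{-n}\le2\Big(\frac B{B-1}\Big)^n.$$

Fix a target utility $U>0$. For every critical contract $\beta$ with $|\beta|\le B$ and $V(\beta)>0$, place in $X$ the point

$$x(\beta)=\big(\lceil MU/V(\beta)\rceil,\ \lceil M\beta_1\rceil,\dots,\lceil M\beta_n\rceil\big).$$

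Thus $|X|\le K_B$. If $u(\beta)\ge U$, then $U/V(\beta)+|\beta|\le1$, so $|x(\beta)|\le\tau$. Conversely, $|x(\beta)|\le\tau$ implies $u(\beta)\ge U-d/M$.

We next implement a dominance query $q=(q_0,\dots,q_n)$ with $|q|\le\sigma$. Let $\alpha_i=\min\{1,q_i/M\}$ for $i\in[n]$, so that $|\alpha|\le B$. If $x(\beta)\le q$, then $\beta\le\alpha$, and hence $q_0V(\alpha)\ge q_0V(\beta)\ge MU$. We may therefore answer negatively when $q_0V(\alpha)<MU$.

Otherwise, let $\beta$ be the critical contract of $S^+(\alpha)$. It satisfies $\beta\le\alpha$ and $V(\beta)=V(\alpha)$, so $x(\beta)$ belongs to $X$ and lies below $q$. By Fact 2.1, $\beta_i$ is the least $t\le\alpha_i$ with $S^+(t,\alpha_{-i})=S^+(\alpha)$. Binary search and continued fractions recover it in polynomial time.

Lemma 4.2 now gives a test for the target $U$. Any contract it returns is critical and has utility at least $U-d/M$. If $\mathrm{OPT}\ge U$, it returns one with probability at least $1/2$. Starting with the zero contract, binary search over targets that are multiples of $1/M$, repeating each test $O(\log\log M)$ times. With probability at least $2/3$, this yields a critical contract within $(d+1)/M$ of OPT.

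The utilities of critical contracts have denominators at most $D^n2^L$. Distinct utilities therefore differ by more than $(d+1)/M$, and the contract is optimal. We return it with its greatest equilibrium. ∎

**Corollary 4.4.** *Let $B=B(n)>1$ be given to the algorithm. The supermodular Optimal Contract Problem has a randomized algorithm with expected time $\mathrm{poly}(n,m,L,K_B)$ if and only if $B=\Omega(n/\log n)$.*

*Proof.* For $B\ge2$ we have $(B/(B-1))^n=e^{\Theta(n/B)}$, and the instance of Theorem 3.1 has size polynomial in $n$. The claim follows from Theorems 3.1 and 4.1. For $B<2$, use $K_B\le K_2$ and the lower bound for $B=2$. ∎

## 5 A Tight Bound for Additive Approximation

**Theorem 5.1.** *Let $n\ge2$ and $\varepsilon\in(0,1)$. For supermodular rewards, an additive $\varepsilon$-approximation can be found with $\lceil3\varepsilon^{-n}\rceil$ nonadaptive random equilibrium queries. Conversely, there is an absolute constant $C$ such that any algorithm with this guarantee makes at least $\varepsilon^{-n}/(Cn^{10})-1$ queries in expectation on some instance with $\mathrm{poly}(n/\varepsilon)$ actions.*

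*Proof of the upper bound.* Let $M=\lceil2n(n+1)/\varepsilon\rceil$. Sample uniformly from the contracts with $|\alpha|\le1$ whose shares are multiples of $1/M$, and return the best sample. Let $\alpha^*$ be optimal. If $|\alpha^*|>1-\varepsilon$, then $\mathrm{OPT}\le\varepsilon$ and every sample works.

Otherwise, round $\alpha^*$ up to the grid, and distribute at most $t=\lfloor\varepsilon M\rfloor-n$ further grid units among the agents. Every resulting $\alpha$ satisfies $\alpha\ge\alpha^*$ and $|\alpha|\le|\alpha^*|+\varepsilon$. By Fact 2.1, $u(\alpha)\ge\mathrm{OPT}-\varepsilon$. A sample has this form with probability

$$\binom{t+n}n\Big/\binom{M+n}n\ge(t/M)^n\ge\varepsilon^n/2.$$

All samples miss with probability at most $e^{-3/2}<1/3$. ∎

**Proof overview for the lower bound.** We join many quadratic ladders, whose prices increase along the way. The long ramps between them carry almost all the reward. The prices are chosen so that stopping at any one ladder gives essentially the same upper bound on the principal's utility. We then hide a discount in one ladder, and show that a query can probe at most two of the possible ladders.

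Set $\rho=(1+1/n)\varepsilon$. If $\rho^{-n}<C_0n^2$, the claimed bound is negative for $C\ge eC_0$. We therefore assume that Proposition 3.5 applies, and use its notation, with $r=R-k$.

### 5.1 Construction of the Hard Family

We *concatenate* ladders, called *blocks*, by listing each agent's actions block after block. A block is *complete* if all agents take all of its actions. It contributes its reward if all earlier blocks are complete, and contributes zero otherwise.

Each contribution is admissible. Indeed, it is nondecreasing and vanishes at zero. If two vectors both complete the earlier blocks, the supermodular inequality is inherited from the block. Otherwise the contribution vanishes at one of them and at their meet, and the inequality follows from monotonicity. A concatenation is therefore a ladder instance.

Set

$$W=\max\Big\{1,\Big\lfloor\frac k{(10n+2)^2r}\Big\rfloor\Big\},\qquad J=(10n+1)W,\qquad a_j=1+\frac Wj\quad(1\le j\le J).$$

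Since $\max\{1,\lfloor t\rfloor\}\ge(t+1)/3$ for $t\ge0$, and $r\le2\rho R$, we have $W=\Omega(1/(n^2\rho))$.

A *step* is a quadratic ladder with one action per agent. A complete step has reward $\Delta(n)$ and costs each agent $1$. A *ramp* consists of $\Gamma$ consecutive steps, and has total reward $A=\Gamma\Delta(n)$. We take the least integer $\Gamma$ satisfying

$$\Gamma\ge6\Delta(R)\qquad\text{and}\qquad\rho A\ge J(1+W)\Delta(nR). \tag{6}$$

*Core $j$* is a quadratic ladder with $R$ actions per agent and reward $a_jG_0$. By (6), all cores together contribute at most $\rho A$.

The reference instance is the concatenation

$$\text{ramp},\ \text{core }1,\ \text{ramp},\ \text{core }2,\ \dots,\ \text{ramp},\ \text{core }J.$$

We also give agent 1 a zero-cost action that adds $WA$ to the reward. It belongs to every greatest equilibrium and affects no incentives, so we omit it when discussing stability.

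The hidden instances are indexed by pairs $(j,h)$ with $J-W<j\le J$ and $h\in\mathcal H$. In instance $(j,h)$, the reward of core $j$ is $a_jG_h$. All instances have $\mathrm{poly}(n/\varepsilon)$ actions. We normalize them by $(W+J+1)A$.

### 5.2 Approximation Gap

**Lemma 5.2.** *After normalization, every hidden optimum exceeds the reference optimum by more than $\varepsilon$.*

*Proof.* Consider an equilibrium of the reference instance under a contract with $|\alpha|<1$. If no costly action is taken, the principal's utility is at most $WA$. Otherwise, consider the last block in which an action is taken. All earlier blocks are complete, since that action would otherwise be worthless. Observation 3.4 therefore applies to this block.

The block cannot be a step, as that would require $|\alpha|\ge1$. It is thus some core $j$, and $|\alpha|\ge1/a_j=j/(j+W)$. The principal's utility is at most

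$$\frac W{j+W}(W+j)A+\rho A=(W+\rho)A.$$

Now consider instance $(j,h)$ and the contract $\alpha=\lambda/a_j$. Let $x$ complete all blocks before core $j$, equal $h$ in core $j$, and be zero afterwards. We show that $x$ is stable.

Split each agent's utility by blocks. By Proposition 3.5(c), core $j$ gives him at least $1$, and no downward deviation within it is profitable. Since $j\ge10nW$,

$$\alpha_i\Delta(n)\ge\frac{10n}{10n+1}\cdot\frac{5(n+1)}{n+10}\ge\frac76.$$

Each complete step thus gives him at least $1/6$. By (6), each complete ramp gives him at least $\Delta(R)$, which is his cost in a complete core.

Suppose he lowers his level into an earlier block. He gains at most his cost in that block, and forfeits his utility from all later blocks. Every complete core involved is followed by a forfeited ramp, which covers its cost. If the block he lowers into is a step, its cost $1$ is covered by his utility from core $j$. The deviation is therefore not profitable.

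By Lemma 3.2 and $|\lambda|<1-\rho$, the principal obtains more than

$$\Big(1-(1-\rho)\frac j{j+W}\Big)(W+j)A=(W+\rho j)A.$$

The normalized gap exceeds

$$\frac{\rho(j-1)}{W+J+1}\ge\rho\,\frac{10n}{10n+3}>\varepsilon. \qquad ∎$$

### 5.3 Oracle Lower Bound

Say that a vector *stops at core $j$* if core $j$ is its first incomplete block.

**Lemma 5.3.** *For every query, there are at most two indices $j$ for which some hidden instance $(j,h)$ answers differently from the reference.*

*Proof.* We may assume $W\ge2$. Suppose a vector does not stop at core $j$. We claim that instance $(j,h)$ agrees with the reference at this vector and at all its unilateral downward deviations. If an earlier block is incomplete, core $j$ contributes nothing. Otherwise core $j$ is complete, and after one agent deviates, the levels in it still sum to at least $R$. Proposition 3.5(a) then gives the claim.

In particular, a value query concerns at most one index. Moreover, a vector that does not stop at core $j$ is stable in one of the two instances exactly when it is stable in the other.

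Consider an equilibrium query. Let $x$ be the reference equilibrium, and let $j_0$ be the number of cores it completes. Suppose instance $(j,h)$ answers differently, with equilibrium $x'$. If $x$ stops at core $j$, then $j=j_0+1$.

Otherwise $x$ is stable in the hidden instance and has the same reward there. Thus $x\le x'$ and $x\ne x'$. Since $x'$ is not stable in the reference instance, it must stop at core $j$. By stability it takes no later action, and hence $j_0<j$.

Shift $x'$ down by one ramp and one core. The resulting vector $x''$ completes all blocks before core $j-1$, and copies into that core the levels that $x'$ has in core $j$. We claim that $x''$ is stable in the reference instance.

Compare a downward deviation from $x''$ in the reference instance with the deviation of the same length from $x'$ in the hidden instance. They save the same cost. The former loses at least as much reward in each corresponding block. For steps this holds with equality, and for complete cores it holds because the multipliers decrease with the index. For the final core it follows from Proposition 3.5(b), with $y'=0$ if the deviation switches the core off, together with

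$$\frac{a_{j-1}}{a_j}=1+\frac W{(j-1)(j+W)}\ge1+\frac1{(10n+2)^2W}\ge\frac Rk.$$

Thus $x''$ is stable, so $x\ge x''$ and $j_0\ge j-2$. In all cases $j\in\{j_0+1,j_0+2\}$. ∎

*Proof of the lower bound in Theorem 5.1.* Fix a query and one of the at most two indices from Lemma 5.3. Each hidden reward is at least the reference reward, and restricting a chain to core $j$ gives a chain. By Lemma 3.3 and Proposition 3.5(d), the answer differs for an $O(n^8\rho^{n-1})$ fraction of $\mathcal H$. There are $W$ indices, so the fraction of all hidden instances that answer differently is

$$O(n^8\rho^{n-1}/W)=O(n^{10}\rho^n)=O(n^{10}\varepsilon^n).$$

Lemmas 5.2 and 2.2 complete the proof. ∎

## Appendix A: Counting the Hidden Vectors

We use the notation of Section 3.2.

**Lemma A.1.** *The set $\mathcal H$ is nonempty. For every $y$, the fraction of $h\in\mathcal H$ with $d_h(y)<r$ is $O(n^5\rho^{n-1})$.*

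*Proof.* By (2), $1/(\kappa+1)\le p<1$. Since $\kappa\le n/10$, we get $np\ge1$. Consequently,

$$2\le s\le n,\qquad np/2\le s-1\le np,\qquad g\ge pn^2\ge s(s-1).$$

**The size of the family.** There are $\binom ns$ choices for the support of $v$. For each, the number of compositions of $g$ into $s$ positive parts is

$$\binom{g-1}{s-1}=\frac{g^{s-1}}{(s-1)!}\prod_{i=1}^{s-1}\Big(1-\frac ig\Big)\ge\frac{g^{s-1}}{2(s-1)!}.$$

Let $t=\lceil(1-1/\zeta)N\rceil$. The fraction of compositions in which a specified part exceeds $t$ is at most $((1-t/g)^+)^{s-1}$. By Bernoulli's inequality,

$$1-\frac tg\le1-\frac{1-1/\zeta}p\le\zeta^{-1/p}.$$

This fraction is therefore at most $\zeta^{-(s-1)/p}\le\zeta^{-n/2}\le1/(2n)$. A union bound over the parts gives

$$|\mathcal H|\ge\binom ns\frac{g^{s-1}}{4(s-1)!}. \tag{7}$$

**The vectors detected by $y$.** Raising a coordinate of $y$ that is below $b$ up to $b$ only decreases $d_h(y)$. We may thus write $y=b\mathbf 1+q$ with $q\ge0$.

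For $\theta\in(0,1)$, assign to each $v\in\mathbb Z_{\ge0}^n$ the weight

$$\theta^{|\operatorname{supp}v|}\,(1-\theta)^{d_{b\mathbf 1+v}(y)}.$$

The total weight factors over the coordinates. In coordinate $i$, the values $v_i\le q_i$ contribute

$$(1-\theta)^{q_i}+\theta\sum_{j=0}^{q_i-1}(1-\theta)^j=1.$$

The values $v_i>q_i$ contribute

$$\theta\sum_{j\ge1}(1-\theta)^{\kappa j}=\frac\theta{(1-\theta)^{-\kappa}-1}\le\frac1\kappa.$$

The total weight is therefore at most $(1+1/\kappa)^n$.

Every member of $\mathcal H$ with $d_h(y)<r$ has weight at least $\theta^s(1-\theta)^r$. Choose $\theta=s/(r+s)$. Using $s^2\le r$ and $s!\le es(s/e)^s$, we obtain

$$\theta^{-s}(1-\theta)^{-r}=\Big(\frac rs\Big)^s\Big(1+\frac sr\Big)^{r+s}\le e\Big(\frac{er}s\Big)^s\le\frac{e^2r^s}{(s-1)!}.$$

By (7), the detected fraction is at most

$$\frac{4e^2r\,(1+1/\kappa)^n}{\binom ns(g/r)^{s-1}}. \tag{8}$$

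Finally, $s-1=\lfloor np\rfloor$ is a mode of the binomial distribution with parameters $n-1$ and $p$, and $p/(1-p)=g/r$. Hence

$$\binom ns\Big(\frac gr\Big)^{s-1}\ge\binom{n-1}{s-1}\Big(\frac gr\Big)^{s-1}\ge\frac1n\Big(1+\frac gr\Big)^{n-1}\ge\frac{e^{-11}}n\,\rho^{-(n-1)}.$$

By (1), the numerator of (8) is $O(n^4)$. The lemma follows. ∎

## References

[1] B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae* 16, 1965.

[2] T. Christiani and R. Pagh. Set similarity search beyond MinHash. *STOC*, 2017.

[3] R. Deo-Campo Vuong, S. Dughmi, N. Patel and A. Prasad. On supermodular contracts and dense subgraphs. *SODA*, 2024. arXiv:2308.07473.

[4] P. Dütting, T. Ezra, M. Feldman and T. Kesselheim. Combinatorial contracts. *FOCS*, 2021.

[5] P. Dütting, T. Ezra, M. Feldman and T. Kesselheim. Multi-agent combinatorial contracts. *SODA*, 2025.

[6] P. Dütting, M. Feldman and Y. Gal-Tzur. Combinatorial contracts beyond gross substitutes. *SODA*, 2024.

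[7] P. Dütting, M. Feldman, Y. Gal-Tzur and A. Rubinstein. When contracts get complex: Information-theoretic barriers. *SODA*, 2026.

[8] T. Ezra, M. Feldman, M. Molina and M. Schlesinger. Sources of complexity in multi-agent combinatorial contracts. arXiv:2611.41397, 2026.

[9] P. M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing* 11, 1982.

[10] K. Pashkovich and J. Skitsko. Linear contracts for supermodular functions based on graphs. arXiv:2412.13290, 2024.

[11] D. M. Topkis. Equilibrium points in nonzero-sum $n$-person submodular games. *SIAM Journal on Control and Optimization* 17, 1979.

[12] Zs. Tuza. Inequalities for two set systems with prescribed intersections. *Graphs and Combinatorics* 3, 1987.

[13] S. Verdú. The exponential distribution in information theory. *Problems of Information Transmission* 32, 1996.
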